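# High-dimensional robust mean regression at the Gaussian rate via heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies sparse mean regression in the model $y=x^\top\beta+\sigma(x)\xi$. The scale function $\sigma$ is unknown and merely measurable, the error $\xi$ may be asymmetric with only $1+\delta$ moments, and $q$ of the $n$ observations are replaced by arbitrary outliers in both covariates and responses. Such outliers ordinarily cost $(q/n)^{\delta/(1+\delta)}$, because truncating an asymmetric error moves its mean. We show that heteroscedasticity removes this cost. When $\sigma$ is separated from the linear functions, a $d$-sparse coefficient vector, including its intercept, can be estimated at the rate $\sqrt{d\log(ep/d)/n}+q/n$ known for Gaussian noise. In fixed dimension this rate is attainable if and only if $\sigma$ is not linear. Thus, for covariates with full support, homoscedasticity is the only case in which it fails. For Gaussian designs we determine the minimax contamination error as a function of the separation, and give a polynomial-time algorithm when the covariance is known. The main tool is a product of two residuals that can be truncated at any level without creating bias.

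## 1 Introduction

Estimating a conditional mean from contaminated, heavy-tailed data is a basic problem of robust statistics. Bounded scores resist outliers, but they are biased when the errors are asymmetric and heteroscedastic (Carroll and Welsh, 1988). Fan, Li and Wang (2017) reduced this bias by letting the threshold of the Huber loss diverge. Sun, Zhou and Fan (2020) found that with $1+\delta$ moments, $0<\delta\le1$, the best compromise has convergence exponent $\delta/(1+\delta)$. Recently, Tajdini et al. (2026) established the minimax rate $(p/n)^{\delta/(1+\delta)}$ for $p$ coefficients and conditionally centered errors of infinite variance.

Outliers make the compromise costly even when the variance is finite. Oliveira and Resende (2025) obtained moment-dependent bounds by trimming. Li and Neykov (2026) showed that the error $\sqrt{q/n}$ caused by $q$ outliers is optimal under a conditional variance bound. Li, Kong, Jiang and Tu (2023) considered the more specific errors $\sigma(x)\xi$, with $\xi$ independent of $x$, and proposed a penalized weighted Huber estimator for outliers in covariates and responses. They state an error bound of order $(d+q)^{1/2}\{\log(p+n)/n\}^{\delta/(1+\delta)}$ and a breakdown point of $1/n$. They also observe that handling outliers and estimating the mean place conflicting demands on the Huber threshold.

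The conflict is known to disappear in some special cases. Regression depth attains the rate $\sqrt{d\log(ep/d)/n}+q/n$ for Gaussian errors (Rousseeuw and Hubert, 1999; Gao, 2020), but in general it targets the median. When the errors are independent of the covariates, pairwise differences are symmetric and give robust slopes (Wang et al., 2020; Pensia, Jog and Loh, 2025). Differencing loses the intercept, and its symmetry fails under heteroscedasticity. The closest antecedent of our work is Chen and Khan (2000), who used multiplicative heteroscedasticity to obtain root-$n$ estimates in censored regression. Their method combines nonparametrically estimated conditional quantiles. It requires smoothness and fixed dimension, and does not address adversarial outliers.

We determine when the conflict is real in the model of Li et al. (2023). Suppose that two populations have the same mean and differ by a dilation. The mean is then the fixed point of the dilation, and it can be found without looking at the tails. We turn this observation into a high-dimensional procedure that never estimates $\sigma$ and needs no smoothness, symmetry or error density. It attains the Gaussian rate whenever $\sigma$ is visibly nonlinear. With finite variance, the contamination error falls from $\sqrt{q/n}$ to $q/n$. With infinite variance, the exponent of the sampling error also returns to $1/2$. Lower bounds show that nonlinearity is exactly what is needed. The earlier lower bounds are not contradicted, since they concern larger classes of errors.

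Section 2 constructs the estimator and the algorithm. Section 3 states the error bounds, the lower bounds and the computational guarantee. Section 4 works through examples, and Section 5 concludes. All proofs are in the appendices.

## 2 Methodology

The clean sample consists of $n$ independent copies of $(x,y)$, where $n$ is even and

$$
y=x^\top\beta^*+\varepsilon,\qquad \varepsilon=\sigma(x)\xi,\qquad E\xi=0. \tag{2.1}
$$

Here $\xi$ is independent of $x\in\mathbb R^p$, the function $\sigma\ge0$ is measurable, and $\beta^*$ has at most $d$ nonzero entries, $1\le d\le p$. A coordinate of $x$ may be constant. Rescaling $\xi$, we assume $E\sigma(x)=1$. An adversary sees the clean sample and replaces at most $q$ pairs arbitrarily. We observe the resulting pairs $(x_i,y_i)$, and write $\kappa=q/n$ and $r_i(\beta)=y_i-x_i^\top\beta$.

We use $\|\cdot\|_\nu$ for the $L_\nu$ norm of a random variable and $|\cdot|_\nu$ for vector norms. The Huber score is $\psi_T(a)=\max\{-T,\min(a,T)\}$. With $a_\pm=\max(\pm a,0)$, define

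$$
Z(a,b)=a_+b_--a_-b_+,\qquad K_T(a,b)=\psi_T(Z(a,b)).
$$

The function $Z$ is antisymmetric, and $Z(\sigma_1a,\sigma_2b)=\sigma_1\sigma_2Z(a,b)$ for $\sigma_1,\sigma_2\ge0$. For two clean observations, exchanging $\xi_1$ and $\xi_2$ therefore shows that, for every real $\mu$,

$$
Z\big(\sigma(x_1)(\xi_1+\mu),\,\sigma(x_2)(\xi_2+\mu)\big)\ \text{ is symmetric about zero given }x_1,x_2. \tag{2.2}
$$

In particular, $K_T(\varepsilon_1,\varepsilon_2)$ has conditional mean zero for every $T$.

Let $\mathcal H$ be the class of sets $\{x:x^\top v>t\}$ with $|v|_0\le3d$ and $t\in\mathbb R$. It includes $\mathbb R^p$. Put $Z_i(\beta)=Z(r_{2i-1}(\beta),r_{2i}(\beta))$ and

$$
Q(\beta)=\sup_{H\in\mathcal H,\ \tau\ge0}\Big|\frac2n\sum_{i=1}^{n/2}1_H(x_{2i-1})\,\mathrm{sgn}(Z_i(\beta))\,1\{|Z_i(\beta)|>\tau\}\Big|
+\sup_{H\in\mathcal H}\Big|\frac1n\sum_{i=1}^n1_H(x_i)\,\psi_1(\alpha r_i(\beta))\Big|. \tag{2.3}
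$$

The estimator $\widehat\beta$ minimizes $Q$ over $d$-sparse vectors, up to an additive $1/n$. The second term of (2.3) is an adaptive Huber criterion, which supplies a rough localization. The first term supplies the rate.

**Computational algorithm:** Minimizing (2.3) is a combinatorial problem. For $x=(1,\tilde x)$ with $\tilde x\sim N(0,\Sigma)$ and $\Sigma$ known, the same kernel gives an efficient iteration. Write $\beta=(\beta_0,\tilde\beta)$. Given weights $w_i$, let

$$
P_wF=\frac1n\sum_iw_iF(x_i,y_i),\qquad
S_\beta(f)=\frac2{n^2}\sum_{i,j}w_iw_jf(x_i)K_T(r_i(\beta),r_j(\beta)).
$$

Call $v$ a *direction* if $|v|_0\le d$ and $v^\top\Sigma v=1$. With $\bar\Phi$ the standard normal tail function, define

$$
\varphi_{v,t}(x)=1\{\tilde x^\top v>t\}-\bar\Phi(t)-e^{-t^2/2}\big(1\{\tilde x^\top v>0\}-\tfrac12\big).
$$

Let $|b|_{(d)}$ be the Euclidean norm of the $d$ entries of $b$ largest in absolute value. Let $\Pi(s)$ keep the $d$ largest entries of a minimizer of the convex function

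$$
b\longmapsto |b|_1/\sqrt d+13M\,|s-\Sigma b|_{(d)},
$$

where $M$ is the constant in the conditions of Section 3.

> **Algorithm 1.** *Input:* the data, $\Sigma$, $d$, $q$, a bound $R\ge\max(1,\|x^\top\beta^*\|_2)$, a possibly empty list $\mathcal V$ of directions, and constants $C_0,B,T,\rho_0$.
>
> 1. [Weights] Find $w\in[0,1]^n$ and a symmetric matrix $\Delta$ such that
> $$\sum_iw_i\ge n-q,\qquad P_w\tilde x\tilde x^\top\preceq\Sigma+\Delta,\qquad \max_{j,k}|\Delta_{jk}|\le C_0\sqrt{\log(p+n)/n}.$$
> If the covariates are known to be clean, take $w_i=1$.
> 2. [Warm start] Set $\beta=0$ and $\rho=R$. While $\rho>\rho_0$, compute $r=r(\beta)$ and update
> $$\beta_0\leftarrow\beta_0+P_w\psi_{B\rho}(r),\qquad \tilde\beta\leftarrow\Pi\big(\Sigma\tilde\beta+P_w\tilde x\psi_{B\rho}(r)\big),\qquad \rho\leftarrow\rho/2.$$
> 3. [Instrument] Using the residuals of the warm start, set $A(f)=P_wf\min(|r|,T)$. Add to $\mathcal V$ the direction proportional to the $d$ largest entries of $A(\tilde x)$. Choose $\varphi=\varphi_{v,t}$ to maximize $|A(\varphi)|$ over $v\in\mathcal V$ and $t\in\{j/n:|j|\le n^2\}$.
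> 4. [Refinement] Repeat $\lceil\log_2n\rceil$ times, recomputing the residuals after each update:
> $$\beta_0\leftarrow\beta_0-S_\beta(\varphi)/A(\varphi),\qquad \tilde\beta\leftarrow\Pi\big(\Sigma\tilde\beta+S_\beta(\tilde x)/A(1)\big).$$
>
> A known intercept is held fixed throughout, and $\varphi$ is then not needed.

**Remark 1.** Step 1 is a semidefinite feasibility problem. It follows the covariate filtering idea of Pensia et al. (2025), in the sparse form of Balakrishnan et al. (2017) and Sasai and Fujisawa (2022). Step 3 is a truncated version of the heteroscedasticity diagnostic of Glejser (1969). The new part is Step 4.

**Selection of tuning parameters:** For a confidence parameter $z\ge1$, we take

$$
\eta=\sqrt{\frac{d\log(ep/d)+z}{n}}+\frac qn,\qquad \alpha=\eta^{1/(1+\delta)}.
$$

Upper bounds may be used for $d$ and $q$. The estimator $\widehat\beta$ uses no information about $\sigma$ or the design distribution. The constants in Algorithm 1 depend only on $M$ and $\delta$. In particular, its Huber threshold $T$ does not diverge with $n$.

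## 3 Theoretical results

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $M$ and $\delta$.

### 3.1 Non-asymptotic oracle inequalities

We measure nonlinearity through averages over sparse halfspaces. Define

$$
\|f\|_{\mathcal H}=\sup_{H\in\mathcal H}|Ef(x)1_H(x)|,\qquad
h=\inf_{|v|_0\le2d}\|\sigma-x^\top v\|_{\mathcal H},\qquad
\bar h=\min_{|v|_0\le d}\|\sigma-x^\top v\|_{1+\delta}.
$$

The following conditions are used.

C1. For some $0<\delta\le1$ and $M\ge2$, we have $E|\varepsilon|\ge1/M$ and $\|\varepsilon\|_{1+\delta}\le M$.

C2. For all $3d$-sparse $v$, we have $\|x^\top v\|_2\le M\|x^\top v\|_1<\infty$.

**Remark 2.** Condition C1 allows $\xi$ to be discrete, and $\sigma$ to be unbounded, discontinuous or zero in places. It implies $m:=E|\xi|\in[1/M,M]$ and $\|\sigma\|_{1+\delta}\le M^2$. Hence $h\le1$ and $h\le\bar h\le M^2$. Condition C2 allows heavy-tailed covariates and places no restriction on their condition number.

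**Theorem 1.** Suppose Conditions C1–C2 hold and $\eta\le c$. With probability at least $1-e^{-z}$, whatever the outliers,

$$
\|x^\top(\widehat\beta-\beta^*)\|_2\le C\min\Big\{\Big(\frac{\bar h}{h}\Big)^{1/\delta}\frac{\eta}{h},\ \ \eta^{\delta/(1+\delta)}\Big\}. \tag{3.1}
$$

The norm refers to a new clean $x$, and the first term is read as infinite when $h=0$. In particular, if $h>0$,

$$
\|x^\top(\widehat\beta-\beta^*)\|_2\le Ch^{-1-1/\delta}\Big(\sqrt{\frac{d\log(ep/d)+z}{n}}+\frac qn\Big).
$$

Theorem 1 shows that when $h$ is bounded below, the number of moments affects only the constant. The estimator then tolerates a constant fraction of outliers, and its contamination error is linear in that fraction. If the $2d$-sparse eigenvalues of $Exx^\top$ are also bounded below, thresholding $\widehat\beta$ selects exactly the active variables once their coefficients exceed a constant multiple of $\eta$.

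The proof uses only $Q(\widehat\beta)\le Q(\beta^*)+1/n$. One may therefore restrict the minimization to any confidence set for $\beta^*$, and keep both guarantees on the event that it covers.

### 3.2 Robustness properties and lower bounds

For a class of models, let $\mathcal R$ denote the minimax error. This is the infimum of the radii within which some estimator keeps $\|x^\top(\widehat\beta-\beta^*)\|_2$ with probability at least $2/3$, for every model in the class and every adversary. The next bound holds for each individual scale function, even one known to the estimator.

**Theorem 2.** Fix the law of $x$, with finite second moments, and a scale function with $3\|\sigma\|_{1+\delta}\le M$. Consider all $d$-sparse $\beta^*$ and all laws of $\xi$ satisfying C1. For every $d$-sparse $v$,

$$
\mathcal R\ge\frac{\|x^\top v\|_2}{16}\min\Big\{\frac{q+1}{nD_v},\ \Big(\frac{q+1}{n}\Big)^{\delta/(1+\delta)}\Big\},
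\qquad D_v=E\frac{|\sigma(x)-x^\top v|}{\sigma(x)},
$$

with the convention $0/0=0$ in $D_v$.

Together, Theorems 1 and 2 give a dichotomy.

**Corollary 1.** In the setting of Theorem 2, let $d=p$ be fixed and let $M$ be large enough for C2.

(i) If $\sigma(x)$ is not almost surely a linear function of $x$, then $\mathcal R\le C'(n^{-1/2}+q/n)$ for all large $n$ and all $q\le cn$. The constant $C'$ does not depend on $n$ or $q$, and the bound is attained without knowledge of $\sigma$.

(ii) If $\sigma(x)$ is almost surely linear, then $\mathcal R\ge\frac1{16}\{(q+1)/n\}^{\delta/(1+\delta)}$, so no bound as in (i) holds.

If the model has an intercept and the other covariates have full support, a nonnegative linear function must be constant. Case (ii) is then exactly the homoscedastic case. For Gaussian designs we can also determine the dependence on $h$.

C3. We have $p\ge2$ and $x=(1,\tilde x)$, where $\tilde x\sim N(0,\Sigma)$ and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.

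**Remark 3.** Condition C3 implies C2. It also turns heteroscedasticity into nonlinearity, uniformly in the dimension. By Lemma 2 below, if $|\mathrm{Cov}(\sigma,1\{\tilde x^\top v>t\})|\ge\lambda$ for some direction $v$ and some $t$, then

$$
h\ge(\lambda/12)\,e^{-2/\lambda^2}. \tag{3.2}
$$

**Corollary 2.** Assume C3 with $M\ge6$, and let $0<h_0\le1/96$. Put $\eta_0=\sqrt{d\log(ep/d)/n}$ and suppose $\eta_0+\kappa\le c$. Consider all models satisfying C1 and $h\ge h_0$.

(i) For fixed $h_0$, we have $\mathcal R\asymp\eta_0+\kappa$.

(ii) If $\kappa\ge\eta_0$, then, with constants independent of $h_0$,

$$
\mathcal R\asymp\min\big\{\kappa\,h_0^{-1-1/\delta},\ \kappa^{\delta/(1+\delta)}\big\}.
$$

### 3.3 Convergence of the algorithm

The algorithm must be able to find the heteroscedasticity.

C4. At least one of the following holds:

(i) the intercept is known;

(ii) $|\mathrm{Cov}(\sigma,\tilde x^\top v)|\ge1/M$ for some unknown direction $v$;

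(iii) $|\mathrm{Cov}(\sigma,1\{\tilde x^\top v>t\})|\ge1/M$ for some $t$ and some $v$ in the input list $\mathcal V$.

Put $L=\log(p+n)$ and

$$
\tilde\eta=\sqrt{dL/n}+\kappa\sqrt{\log(e/\kappa)}+\sqrt{\kappa d}\,(L/n)^{1/4}.
$$

The last term is omitted when only responses are corrupted.

**Theorem 3.** Suppose Conditions C1, C3 and C4 hold. There are constants $C_0,B,T,\rho_0$, depending only on $M$ and $\delta$, with the following property. If $\tilde\eta\le c$, the output $\check\beta$ of Algorithm 1 satisfies

$$
\|x^\top(\check\beta-\beta^*)\|_2\le C\tilde\eta
$$

with probability at least $1-C/(p+n)$. The running time is polynomial in $n$, $p$, $|\mathcal V|$ and $\log R$.

**Remark 4.** The last term of $\tilde\eta$ is dominated by the others if $\kappa\le\sqrt{L/n}$ or $n\ge d^2L/\kappa^2$. That term and the factor $\sqrt{\log(e/\kappa)}$ come from bounding the covariates of the outliers. Neither depends on the tails of the error.

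## 4 Examples

The following examples are analytic. No simulations are reported.

I (Centered design without an intercept). This is the model as written in Li et al. (2023). Since $Ex=0$, the choice $H=\mathbb R^p$ gives $h=1$. The Gaussian rate thus holds for every $\sigma$ allowed by C1. Least absolute deviation is also Fisher consistent here when $\sigma>0$, but its usual rate requires a positive error density at zero.

II (Log-linear scale). The heterogeneous simulations of Li et al. (2023) use a Gaussian design and $\sigma\propto\exp(x_{20}+x_{21}+x_{22})$. More generally, let $\sigma=\exp(\lambda G-\lambda^2/2)$, where $\lambda\neq0$ is fixed and $G=\tilde x^\top v$ for an unknown direction $v$. Then $\mathrm{Cov}(\sigma,G)=\lambda$, so Theorem 3 applies with an unknown intercept and an empty list. The intercept equals $Ey$. The covariates therefore allow even the marginal mean of a heavy-tailed response to be estimated with nearly linear contamination error.

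III (Weak heteroscedasticity). Under C3, let $\sigma=1+\lambda\,\mathrm{sgn}(G)$ with $0<\lambda\le1/2$. Then

$$
|E\sigma\varphi_{v,1}|=\lambda\{e^{-1/2}/2-\bar\Phi(1)\}\ge\lambda/8,
$$

and Lemma 2 gives $\lambda/24\le h\le\bar h\le\lambda$. Also $E(|\sigma-1|/\sigma)\le2\lambda$. For $M\ge6$ and $\eta_0\le\kappa\le c$, Theorems 1 and 2 yield

$$
\mathcal R\asymp\min\{\kappa/\lambda,\ \kappa^{\delta/(1+\delta)}\}.
$$

Heteroscedasticity starts to help precisely when $\lambda$ exceeds the order $\kappa^{1/(1+\delta)}$.

## 5 Conclusions

In the location-scale model, the trade-off between robustness and bias is governed by the distance from the scale function to the regression space. When this distance is visible on sparse halfspaces, asymmetric heavy-tailed errors and adversarial outliers allow the same rate as Gaussian errors. When the scale function lies in the regression space, the heavy-tail penalty is unavoidable.

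The gain relies on the multiplicative form of the errors and is unavailable under $E(\varepsilon\mid x)=0$ alone. Two questions remain open. We have not determined the optimal dependence on a vanishing $h$ when sampling error dominates contamination. We have also not removed the assumption of a Gaussian design with known covariance from the polynomial-time result.

## Appendix A. Proof of Theorems

Expectations refer to new clean observations, with all data-dependent quantities held fixed. For a candidate $\beta$, write

$$
u=x^\top(\beta^*-\beta),\qquad r=\varepsilon+u,\qquad \mu=Eu,\qquad g=u-\mu\sigma.
$$

Note that $Eg=0$. The first lemma shows that truncation perturbs the estimating equation only by a fraction of the current error.

**Lemma 1.** Assume C1 and $\|u\|_{1+\delta}\le1$. Let $0<\gamma\le\delta$ and $\nu=(1+\delta)/(\delta-\gamma)$, with $\nu=\infty$ if $\gamma=\delta$. For every $T>0$ and every function $f$ of $x$ in $L_\nu$,

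$$
\Big|Ef(x_1)K_T(r_1,r_2)-\frac m2Efg\Big|\le C\big(T^{-\gamma}+\|u\|_{1+\delta}\big)\|f\|_\nu\|g\|_{1+\delta}.
$$

**Proof of Lemma 1.** Write $r=e+g$ with $e=\sigma(\xi+\mu)$. By (2.2), $Ef(x_1)K_T(e_1,e_2)=0$. Define

$$
k(a,b)=b_-1\{a\ge0\}+b_+1\{a<0\}.
$$

This function is $1$-Lipschitz in $b$, and $0\le k(a,b)\le|b|$. Since $E\xi_+=E\xi_-=m/2$,

$$
E\{k(a,\varepsilon)\mid x\}=m\sigma(x)/2\qquad\text{for every }a. \tag{A.1}
$$

The map $a\mapsto K_T(a,b)$ is continuous and piecewise linear, with derivative $k(a,b)1\{|ab|<T\}$ except at finitely many points. Let $U$ be an independent uniform variable on $[0,1]$, and put $a_i=e_i+Ug_i$. Changing one argument at a time and using antisymmetry gives

$$
K_T(r_1,r_2)-K_T(e_1,e_2)
=E_U\big[g_1k(a_1,e_2)1\{|a_1e_2|<T\}-g_2k(a_2,r_1)1\{|a_2r_1|<T\}\big].
$$

Replace the expression in brackets by $g_1k(a_1,\varepsilon_2)-g_2k(a_2,\varepsilon_1)$. By (A.1) and independence, its expectation after multiplication by $f(x_1)$ is

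$$
\frac m2\{Efg\cdot E\sigma-Ef\sigma\cdot Eg\}=\frac m2Efg.
$$

It remains to bound the replacement error. Put $W=|e|+|g|$. Then $W_i$ dominates $|a_i|$, $|e_i|$ and $|r_i|$, and $\|W\|_{1+\delta}\le C$. The error is at most

$$
|g_1|\big\{|\mu|\sigma_2+W_2(W_1W_2/T)^\gamma\big\}+|g_2|\big\{|u_1|+W_1(W_1W_2/T)^\gamma\big\}.
$$

Multiplying by $|f(x_1)|$ and taking expectations gives

$$
|\mu|E|fg|+E|g|\,E|fu|+T^{-\gamma}\big\{E(|fg|W^\gamma)\,EW^{1+\gamma}+E(|f|W^{1+\gamma})\,E(|g|W^\gamma)\big\}.
$$

Since $1/\nu+(1+\gamma)/(1+\delta)=1$, Hölder's inequality completes the proof. ∎

**Proof of Theorem 1.** *Step 1: uniform deviation.* For $\tau\ge0$, the event $\{x_1\in H,\ \pm Z(r_1,r_2)>\tau\}$ is defined by

$$
x_1^\top v>t,\qquad \pm r_1>0,\qquad -r_1r_2>\tau.
$$

Once the supports of $v$ and $\beta$ are fixed, these are three polynomial inequalities of degree at most two in at most $4d+2$ parameters. At most $(ep/d)^{4d}$ choices of supports are needed.

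By Warren's bound, $N\ge j$ polynomials of degree at most two in $j$ variables have at most $(16eN/j)^j$ sign patterns (Goldberg and Jerrum, 1995). The events therefore form a class of VC dimension $V\le Cd\log(ep/d)$. The same holds for the events $\{x\in H,\ r\in I\}$, where $I$ is a half-line.

Over a class of VC dimension $V$, empirical frequencies from $N$ independent observations differ from probabilities by at most $C\sqrt{(V+z)/N}$, with probability at least $1-e^{-z}/2$. This follows from Theorems 2.6.4 and 2.14.1 of van der Vaart and Wellner (1996) and the bounded differences inequality. We also have

$$
\psi_T(a)=\int_0^T\mathrm{sgn}(a)1\{|a|>\tau\}\,d\tau. \tag{A.2}
$$

The outliers change $Q$ by at most $6q/n$. Let $\bar Q$ be (2.3) with clean expectations in place of averages. With probability at least $1-e^{-z}$, we obtain $|Q-\bar Q|\le C\eta$ uniformly over $d$-sparse vectors.

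The first term of $\bar Q(\beta^*)$ vanishes by (2.2). Since $E(\varepsilon\mid x)=0$ and $|\psi_1(a)-a|\le|a|^{1+\delta}$, the second is at most $M^2\alpha^{1+\delta}=M^2\eta$. Hence

$$
\bar Q(\beta^*)+\bar Q(\widehat\beta)\le C\eta. \tag{A.3}
$$

From now on, $u$, $\mu$ and $g$ correspond to $\widehat\beta$.

*Step 2: localization.* The sets $\{u>0\}$ and $\{u<0\}$ belong to $\mathcal H$. By (A.3) and monotonicity,

$$
C\eta\ge E\,\mathrm{sgn}(u)\{\psi_1(\alpha\varepsilon+\alpha u)-\psi_1(\alpha\varepsilon)\}
\ge E\min(\alpha|u|,\tfrac12)1\{\alpha|\varepsilon|\le\tfrac12\}.
$$

Condition C2 and the Paley–Zygmund inequality give $P(|u|\ge\|u\|_1/2)\ge1/(4M^2)$. For small $\eta$, we also have $P(\alpha|\varepsilon|>1/2)\le1/(8M^2)$. The last expectation is thus at least $\min(\alpha\|u\|_1,1)/(16M^2)$. For $\eta\le c$, it follows that

$$
\|u\|_2\le C\eta/\alpha=C\eta^{\delta/(1+\delta)}\le1. \tag{A.4}
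$$

This proves the second bound in (3.1).

*Step 3: comparison of norms.* Suppose $h>0$ and put $\Lambda=\bar h/h\ge1$. Every $3d$-sparse linear function $l$ satisfies

$$
\|l\|_2\le M\|l\|_1\le2M\|l\|_{\mathcal H}.
$$

Since $u$ is $2d$-sparse, the definition of $h$ gives $|\mu|h\le\|g\|_{\mathcal H}$. As $\|\sigma\|_{\mathcal H}=1$, we obtain

$$
\|u\|_2\le2M(\|g\|_{\mathcal H}+|\mu|)\le4M\|g\|_{\mathcal H}/h. \tag{A.5}
$$

Let $v_0$ attain $\bar h$, and put $l=u-\mu x^\top v_0$. Then $l$ is $3d$-sparse and $\|g-l\|_{1+\delta}=|\mu|\bar h\le\Lambda\|g\|_{\mathcal H}$. Consequently,

$$
\|g\|_{1+\delta}\le2M\|l\|_{\mathcal H}+\Lambda\|g\|_{\mathcal H}\le C\Lambda\|g\|_{\mathcal H}. \tag{A.6}
$$

*Step 4: the rate.* By (A.2) and (A.3), $|E1_H(x_1)K_T(r_1,r_2)|\le CT\eta$ for all $H$ and $T$. Lemma 1 with $\gamma=\delta$, combined with (A.4) and (A.6), gives a constant $C_1$ such that

$$
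\|g\|_{\mathcal H}\le C_1T\eta+C_1\Lambda\big(T^{-\delta}+\eta^{\delta/(1+\delta)}\big)\|g\|_{\mathcal H}.
$$

Take $T=(4C_1\Lambda)^{1/\delta}$. If $C_1\Lambda\eta^{\delta/(1+\delta)}\le1/4$, then $\|g\|_{\mathcal H}\le C\Lambda^{1/\delta}\eta$, and (A.5) gives the first bound in (3.1). Otherwise $\eta^{\delta/(1+\delta)}\le C\Lambda^{1/\delta}\eta$, and that bound follows from (A.4) because $h\le1$. ∎

**Proof of Theorem 2.** We use a two-point argument. Put

$$
\rho=\frac{q+1}{8n}\le\frac14,\qquad t=\min\{\rho^{\delta/(1+\delta)},\ \rho/D_v\}.
$$

We may assume $t>0$. In the first model, $\beta^*=0$ and $\xi\sim N(0,1)$. In the second, $\beta^*=tv$, and $\xi$ is drawn from $N(-t,1)$ with probability $1-\rho$ and equals $t(1-\rho)/\rho$ otherwise.

Both errors have mean zero and satisfy $E|\xi|\ge1/2$. They also satisfy $E|\xi|^{1+\delta}\le2+t^{1+\delta}\rho^{-\delta}\le3$. Thus C1 holds in both models.

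Given $x$, the first response has law $N(0,\sigma^2)$. With probability $1-\rho$, the second has law $N(t(x^\top v-\sigma),\sigma^2)$. The total variation distance between the two laws of $(x,y)$ is therefore at most $\rho+tD_v\le2\rho$.

Couple the samples optimally, one observation at a time. By Markov's inequality, they differ in more than $q$ places with probability at most $2n\rho/(q+1)=1/4$. Outside this event, an adversary can turn the first sample into the second. The estimator then has the same output in both models, and errs by at least $t\|x^\top v\|_2/2$ in one of them. In one of the models this error therefore has probability at least $3/8>1/3$. ∎

**Proof of Corollary 1.** By the Cramér–Wold theorem, a finite signed measure that vanishes on all halfspaces is zero. Thus $\|\cdot\|_{\mathcal H}$ is a norm on $L_1$ when $d=p$. The linear functions form a finite-dimensional subspace, which is closed in this norm. Hence $h>0$ in case (i), and Theorem 1 applies with $z=2$. In case (ii), apply Theorem 2 with $x^\top v=\sigma$, so that $D_v=0$ and $\|x^\top v\|_2\ge1$. ∎

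**Lemma 2.** Assume C3 and let $v$ be a direction. Then $Ex\varphi_{v,t}=0$ for every $t$. Define

$$
\Gamma(t)=\mathrm{Cov}(\sigma,1\{\tilde x^\top v>t\}),\qquad \lambda=\sup_t|\Gamma(t)|,\qquad \zeta=\sup_t|E\sigma\varphi_{v,t}|.
$$

Then $h\ge\zeta/3$. If $\lambda>0$, then $\zeta\ge(\lambda/4)e^{-2/\lambda^2}$.

**Proof of Lemma 2.** Put $G=\tilde x^\top v$. Direct integration gives $E\varphi_{v,t}=EG\varphi_{v,t}=0$. Since $E(\tilde x\mid G)=\Sigma vG$, the first claim follows.

The function $\varphi_{v,t}$ is a combination of three indicators of sets in $\mathcal H$, with coefficients at most one in absolute value. For every linear $l$,

$$
|E\sigma\varphi_{v,t}|=|E(\sigma-l)\varphi_{v,t}|\le3\|\sigma-l\|_{\mathcal H}.
$$

This proves $h\ge\zeta/3$.

Next, $E\sigma\varphi_{v,t}=\Gamma(t)-e^{-t^2/2}\Gamma(0)$, so $\lambda\le\zeta+|\Gamma(0)|$. Since $\sigma\ge0$ and $E\sigma=1$, we have $\Gamma(t)\ge-\bar\Phi(t)$ and $\Gamma(-t)\le\bar\Phi(t)$. For $t>0$, it follows that

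$$
|\Gamma(0)|\le e^{t^2/2}\{\zeta+\bar\Phi(t)\}\le\zeta e^{t^2/2}+\frac1{2t}.
$$

Taking $t=2/\lambda$ gives $3\lambda/4\le2\zeta e^{2/\lambda^2}$. ∎

**Proof of Corollary 2.** The upper bounds follow from Theorem 1. For the lower bounds, take a direction $v$, put $G=\tilde x^\top v$, and choose $t>0$ with

$$
\omega:=\bar\Phi(t)=(24h_0)^{1+1/\delta}\le\tfrac14.
$$

Let $J=\omega^{-1/(1+\delta)}$, so that $J\omega=24h_0$, and define

$$
\sigma=\frac{1+J\,1\{G>t\}}{1+J\omega}.
$$

Then $E\sigma=1$, $\sigma\ge1/2$ and $\|\sigma\|_{1+\delta}\le2$. Moreover,

$$
E\sigma\varphi_{v,t}=\frac{J\omega}{1+J\omega}\big(1-\omega-\tfrac12e^{-t^2/2}\big)\ge\frac{J\omega}8=3h_0.
$$

By Lemma 2, $h\ge h_0$. Apply Theorem 2 to the constant function $(1+J\omega)^{-1}$. Its norm is at least $1/2$, and the corresponding value of $D_v$ is at most $\omega$. We obtain

$$
\mathcal R\ge c\min\{\kappa/\omega,\ \kappa^{\delta/(1+\delta)}\}\ge c\kappa,
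$$

which proves (ii).

For the same $\sigma$ and standard normal $\xi$, the Kullback–Leibler divergence between samples with coefficients $\beta$ and $\beta'$ is at most $2n\|x^\top(\beta-\beta')\|_2^2$. The eigenvalues of $Exx^\top$ lie in $[1/M,M]$. The standard sparse packing and Fano argument (Raskutti, Wainwright and Yu, 2011) therefore gives $\mathcal R\ge c\eta_0$, which proves (i). ∎

## Appendix B. The convergence analysis of Algorithm 1

Let $\mathcal F$ consist of the constant $1$, all the functions $\varphi_{v,t}$, and all $\tilde x^\top v$ with $|v|_0\le d$ and $|v|_2=1$. Under C3, $\|f\|_{2(1+\delta)/\delta}\le C$ for $f\in\mathcal F$. Until the final choice of constants, $C$ and $c$ do not depend on $B$, $T$ or $\rho_0$.

### B.1 The weights and the sparse update

**Lemma 3.** Assume C3 and $\tilde\eta\le c$, and let $C_0$ be sufficiently large. With probability at least $1-C/(p+n)$, Step 1 is feasible and its output satisfies

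$$
|P_wf\chi(r(\beta))-Ef\chi(r(\beta))|\le C\tilde\eta
$$

for all $f\in\mathcal F$, all $\beta$ with $|\tilde\beta|_0\le d$, and all monotone $\chi:\mathbb R\to[-1,1]$.

**Proof.** First consider the unweighted clean sample. A monotone $\chi$ is a constant plus a signed mixture of indicators of half-lines, with total mass at most two. It suffices to treat such indicators, including that of $\mathbb R$. For $f=1$ and $f=\varphi_{v,t}$, the VC argument in the proof of Theorem 1 gives the bound $C\sqrt{dL/n}$.

For a fixed $f=\tilde x^\top v$, the same maximal inequality with envelope $|f|$ bounds the expected supremum by $C\sqrt{dL/n}$. The Doob martingale increments of this supremum are bounded in absolute value by $(|f(x_i)|+C)/n$, and are therefore conditionally sub-Gaussian. The supremum exceeds its mean by $t$ with probability at most $e^{-cnt^2}$. The process is linear in $v$, so a union bound over $1/2$-nets of the sparse unit spheres, of total size at most $(5p)^d$, makes the bound uniform in $v$.

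Now let $\tilde x_i^\circ$ denote the clean covariates and $O$ the set of replaced indices. We use two further events, which hold with the stated probability.

* By Bernstein's inequality, the clean sample second-moment matrix is within $C_0\sqrt{L/n}$ of $\Sigma$ in every entry.
* For all index sets $I$ with $|I|\le2q$ and all $d$-sparse unit vectors $v$,
$$
\frac1n\sum_{i\in I}(v^\top\tilde x_i^\circ)^2\le\Omega:=C\{\kappa\log(e/\kappa)+dL/n\}.
$$
This follows from a union bound, since a standard Gaussian $2q\times d$ matrix has operator norm at most $\sqrt{2q}+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$.

The first event shows that $w_i=1\{i\notin O\}$ is feasible. For any feasible $w$, the numbers $c_i=1-w_i1\{i\notin O\}$ lie in $[0,1]$ and sum to at most $2q$. Hence $n^{-1}\sum_ic_i(v^\top\tilde x_i^\circ)^2\le\Omega$. Subtracting the contribution of the unreplaced observations from the semidefinite constraint, and using $|v|_1^2\le d$, gives

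$$
\frac1n\sum_{i\in O}w_i(v^\top\tilde x_i)^2\le\Omega+2C_0d\sqrt{L/n}.
$$

If the covariates are clean, the left side is at most $\Omega$.

By the Cauchy–Schwarz inequality, weighting and contamination change the clean average for $f=\tilde x^\top v$ by at most

$$
\sqrt{2\kappa\Omega}+\sqrt{\kappa\big(\Omega+2C_0d\sqrt{L/n}\big)}\le C\tilde\eta.
$$

The term involving $C_0$ is absent for clean covariates. For the bounded members of $\mathcal F$, the change is at most $C\kappa$. ∎

**Lemma 4.** Under C3, for every $d$-sparse $b^*$ and every vector $s$,

$$
|\Pi(s)-b^*|_2\le52M\,|s-\Sigma b^*|_{(d)}.
$$

**Proof.** Put $e=|s-\Sigma b^*|_{(d)}$, and let $b^*+v$ be the convex minimizer. Sparsity gives $|b^*|_1-|b^*+v|_1\le2\sqrt d|v|_2-|v|_1$. By optimality and the triangle inequality,

$$
13M|\Sigma v|_{(d)}+|v|_1/\sqrt d\le26Me+2|v|_2.
$$

Suppose $|v|_2>26Me$, so that the right side is less than $3|v|_2$. Splitting $v$ into blocks of $d$ entries of decreasing magnitude gives

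$$
\frac{|v|_2^2}M\le v^\top\Sigma v\le|\Sigma v|_{(d)}\Big(|v|_2+\frac{|v|_1}{\sqrt d}\Big)\le\frac{12}{13M}|v|_2^2,
$$

a contradiction. Hence $|v|_2\le26Me$. Keeping the $d$ largest entries at most doubles the error. ∎

### B.2 Proof of Theorem 3

We work on the event of Lemma 3. Its uniformity permits the same data to be used at every step. Let $\rho_0\le1/2$. Under C3, $\mu=\beta_0^*-\beta_0$.

*Warm start.* Suppose $\|u\|_2\le\rho$ and $\rho>\rho_0$. Then $\|r\|_{1+\delta}\le(1+M/\rho_0)\rho$. We have $Efr=Efu$ and $|\psi_{B\rho}(r)-r|\le|r|^{1+\delta/2}(B\rho)^{-\delta/2}$. Hölder's inequality and Lemma 3 give

$$
|P_wf\psi_{B\rho}(r)-Efu|\le C\rho\big\{(1+M/\rho_0)^2B^{-\delta/2}+B\tilde\eta\big\},\qquad f\in\mathcal F.
$$

Here $Eu=\beta_0^*-\beta_0$ and $E\tilde xu=\Sigma(\tilde\beta^*-\tilde\beta)$. Take $B$ large in terms of $\rho_0$, and then $\tilde\eta$ small. By Lemma 4, the updated error is at most $\rho/2$. By induction, Step 2 ends with $\|u\|_2\le\rho_0$.

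*The instrument.* Put $\theta=T^{-\delta/2}+\rho_0+T\tilde\eta$, which will be a small constant. The function $\min(|r|,T)$ is a sum of two monotone functions of $r$, each bounded by $T$. It differs from $|\varepsilon|$ by at most $|u|+T^{-\delta/2}|\varepsilon|^{1+\delta/2}$. Therefore

$$
|A(f)-mEf\sigma|\le C\theta,\qquad f\in\mathcal F. \tag{B.1}
$$

Let $\ell=E\sigma\tilde x$. Hölder's inequality gives $|\ell|_2\le C$. Under C4(ii), $|\ell|_{(d)}\ge c$. By (B.1), the direction $v$ added in Step 3 then satisfies $|\ell^\top v|\ge c$. In the notation of Lemma 2,

$$
\ell^\top v=\int_{\mathbb R}\Gamma(t)\,dt,\qquad
|\Gamma(t)|\le C\bar\Phi(|t|)^{\delta/(1+\delta)},\qquad
|\Gamma(t)-\Gamma(t')|\le C|t-t'|^{\delta/(1+\delta)},
$$

by Fubini's theorem and Hölder's inequality. The first two relations imply $\sup_t|\Gamma(t)|\ge c$. Under C4(iii), a member of the input list already has this property.

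In either case, Lemma 2 gives $\sup_t|E\sigma\varphi_{v,t}|\ge c$ for some $v\in\mathcal V$. The tail and continuity bounds above hold for every direction, so restricting $t$ to the grid loses at most half of this value once $n$ is large. By (B.1), the selected instrument satisfies

$$
|A(\varphi)|\ge c. \tag{B.2}
$$

*Refinement.* Suppose $\|u\|_2\le2\rho_0$. The kernel $K_T$ is monotone in each argument and bounded by $T$. By Lemma 3 with $f=1$, the function $\hat\chi(a)=P_wK_T(a,r)$ is within $CT\tilde\eta$ of $EK_T(a,r)$, uniformly in $a$. It is itself monotone and bounded by $T$, and $S_\beta(f)=2P_wf\hat\chi(r)$.

Apply Lemma 3 again, followed by Lemma 1 with $\gamma=\delta/2$. Since $\|g\|_{1+\delta}\le C\|u\|_2$, we obtain

$$
|S_\beta(f)-mEfg|\le C(\theta\|u\|_2+T\tilde\eta),\qquad f\in\mathcal F. \tag{B.3}
$$

By Lemma 2 and the definition of $g$,

$$
E\varphi g=-\mu E\varphi\sigma,\qquad E\tilde xg=\Sigma(\tilde\beta^*-\tilde\beta)-\mu\ell. \tag{B.4}
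$$

Consider a pass through Step 4 that starts with error $\varrho=\|u\|_2\le\rho_0$. After the first update, the intercept error is

$$
\mu'=\mu+\frac{S_\beta(\varphi)}{A(\varphi)}
=\frac{\mu\{A(\varphi)-mE\varphi\sigma\}+\{S_\beta(\varphi)-mE\varphi g\}}{A(\varphi)}.
$$

By (B.1)–(B.3), $|\mu'|\le C(\theta\varrho+T\tilde\eta)$. Under C4(i), $\mu'=0$.

When $\theta$ and $T\tilde\eta/\rho_0$ are small, the total error after this update is at most $\varrho+|\mu'|\le2\rho_0$. Thus (B.3) applies again. Using (B.4) and $|A(1)-m|\le C\theta$, we find

$$
\big|\Sigma\tilde\beta+S_\beta(\tilde x)/A(1)-\Sigma\tilde\beta^*\big|_{(d)}\le C(\theta\varrho+T\tilde\eta).
$$

By Lemma 4, the error at the end of the pass is at most $C_2(\theta\varrho+T\tilde\eta)$, where $C_2$ depends only on $M$ and $\delta$.

*Choice of constants.* First choose $T$ large and $\rho_0$ small, then $B$ large, and finally the upper bound on $\tilde\eta$ small. In this order we can meet all the preceding requirements, together with $C_2\theta\le1/2$ and $C_2T\tilde\eta\le\rho_0/2$. Every pass then starts with error at most $\rho_0$, and the errors obey

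$$
\varrho_{j+1}\le\varrho_j/2+C_2T\tilde\eta.
$$

After $\lceil\log_2n\rceil$ passes, the error is at most $1/n+2C_2T\tilde\eta\le C\tilde\eta$.

The algorithm solves one semidefinite feasibility problem and $O(\log(nR))$ convex programs, and searches $O(n^2(|\mathcal V|+1))$ instruments. Solving the programs to inverse-polynomial accuracy changes the bounds only by terms absorbed in $\tilde\eta$. The running time is therefore polynomial. ∎
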